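\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\asym}{asym}

\title{Which Classes Have a Monotone ERM,\\ and Which a Monotone Proper Learner?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learning rule is monotone if, under every distribution, its expected error never grows with the sample size. \citet{BDKMMS} showed that every classification rule can be made monotone, using a wrapper whose output may leave the hypothesis class. They asked which classes have a monotone empirical risk minimizer (ERM), and left open whether all learnable classes do.

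We classify these classes, for any finite number of labels. If ties are broken by a rule that depends only on the set of minimizers, a learnable class has a monotone ERM if and only if it is a histogram class over a fixed finite partition. If ties are broken in a completely arbitrary way, it has one if and only if it is a product of factors from a finite list, which depends only on the number of labels. In particular, \emph{no} infinite learnable class has a monotone ERM. The impossibility results hold even if monotonicity is required only from some sample size on.

We also characterize the classes, over a countable domain, that have a monotone proper PAC learner. They are the learnable classes whose convex hull has finite asymmetry at every scale, and the logarithm of this asymmetry governs the sample complexity.
\end{abstract}

\section{Introduction}
This paper is about the following question.
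\begin{center}
When is empirical risk minimization \emph{guaranteed} not to suffer from more data?
\end{center}
\citet{VML19} raised it as an open problem. Later work showed how to avoid non-monotone behaviour by changing the algorithm. \citet{Pestov} built a monotone Bayes-consistent rule, and \citet{BDKMMS} showed that any classification rule can be replaced by a monotone one of similar accuracy.

These results leave the question about ERM itself unanswered. A key step of \citet{BDKMMS} is that ERM is monotone over one special class, the cyclic label shifts of a single hypothesis. They ask which other classes have this property. We show that their example, together with products of copies of it, is close to the whole answer. We then determine what becomes possible if the learner must stay inside the class but need not minimize the empirical loss.

\paragraph{Notation.}
Let $X$ be a domain, $Y$ a set of $k\ge2$ labels, and $\cH\subseteq Y^X$ a nonempty class of measurable hypotheses. A hypothesis $h$ is \emph{right} on the example $z=(x,y)$ if $h(x)=y$, and \emph{wrong} otherwise. Its loss $L_D(h)$ is the probability that it is wrong on $z\sim D$. It is \emph{$D$-optimal} if it minimizes $L_D$ over $\cH$. ``Learnable'' means PAC learnable. This is equivalent to finiteness of the Natarajan dimension, and to finiteness of the VC dimension of the loss class \citep{BCHL}.

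A learning rule $A$ maps each sample $S$ to a possibly random hypothesis $A(S)$. It is \emph{proper} if $A(S)\in\cH$, and it is an \emph{ERM} if $A(S)$ also minimizes the empirical loss over $\cH$. We write $L_n(D)=\E_{S\sim D^n}L_D(A(S))$.

\subsubsection*{Monotone ERMs}
\begin{definition}[Monotonicity]
A rule is \emph{monotone} if $L_{n+1}(D)\le L_n(D)$ for all $D$ and all $n\ge0$. It is \emph{weakly monotone} if there is an $n_0$ such that this holds for all $D$ and all $n\ge n_0$.
\end{definition}

ERMs differ only in how they break ties. We call an ERM \emph{oblivious} if the distribution of its output depends on the sample only through the set of empirical minimizers. Examples are the \emph{uniform ERM}, which picks a uniformly random minimizer, and ERMs that use a prior or a fixed or random order of preference.

Given a partition of $X$, the class $\cH$ is the \emph{product} of its restrictions to the parts if these restrictions can be combined freely. A \emph{histogram class} is a product over finitely many parts, called cells, such that on each cell any two hypotheses agree everywhere or disagree everywhere. ERM over such a class is a plurality vote in each cell.

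\begin{theorem}[Oblivious and deterministic ERMs]\label{t:obl}
Let $\cH$ be learnable.
\begin{enumerate}
\item $\cH$ has a weakly monotone oblivious ERM if and only if it is a histogram class. In that case the uniform ERM is monotone.
\item $\cH$ has a weakly monotone deterministic ERM if and only if $|\cH|=1$ or, on every example, exactly one hypothesis of $\cH$ is right.
\end{enumerate}
\end{theorem}

Up to renaming the labels at each point, the nontrivial classes in Item~2 are exactly the base classes of \citet{BDKMMS}. A general randomized ERM may use the whole sample to break ties. The next theorem shows that this adds at most finitely many building blocks.

\begin{theorem}[All ERMs]\label{t:all}
There is an absolute constant $m_0$ such that every learnable class with a weakly monotone ERM is a product of finitely many classes, each with at most $k^{m_0}$ hypotheses. A finite product has a monotone ERM if and only if each factor has one.

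Hence for each $k$ there is a finite list of classes such that a learnable class has a monotone ERM if and only if, up to duplicating points, it is a finite product of copies of classes on the list.
\end{theorem}

We do not determine the list. For $k=2$, the only possible members besides histogram classes are finitely many classes defined by a single parity check (Remark~\ref{r:binary}), and we leave open whether any of these occurs.

\begin{corollary}\label{c:none}
No infinite learnable class has a weakly monotone ERM. Neither does any binary class that realizes exactly three labelings of some pair of points.
\end{corollary}

This covers thresholds, intervals, rectangles and halfspaces, and even the class $\{00,01,11\}$, under every way of breaking ties.

\subsubsection*{Monotone Proper Learners}
A \emph{mixture} is a distribution $p$ over $\cH$, with loss $L_D(p)=\E_{h\sim p}L_D(h)$. Two mixtures are \emph{equivalent} if they predict each label at each point with the same probability.

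\begin{definition}[Asymmetry]
A mixture $p$ is \emph{$C$-reversible} at a mixture $c$ if $\frac1Cp+(1-\frac1C)\bar p$ is equivalent to $c$ for some mixture $\bar p$. Let $\asym_\eps(\cH)$ be the least integer $C\ge2$ for which some $c$ has the following property: for every $D$ there is a $p$ that is $C$-reversible at $c$ and satisfies $L_D(p)\le\inf_{\cH}L_D+\eps$. If there is no such integer, $\asym_\eps(\cH)=\infty$.
\end{definition}

\begin{theorem}[Proper learners]\label{t:proper}
Let $X$ be countable. Then $\cH$ has a monotone proper agnostic PAC learner if and only if it is learnable and $\asym_\eps(\cH)<\infty$ for all $\eps>0$. Moreover:
\begin{enumerate}
\item If a monotone proper rule has expected excess loss at most $\eps$ with $n\ge1$ examples, for every $D$, then $n\ge\log_k\asym_\eps(\cH)$.
\item If the loss class has VC dimension $d$ and all the asymmetries are finite, there is a monotone proper rule that, for every $\eps\le1/4$, has expected excess loss $O(\eps)$ with
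\[
O\Bigl(\frac{d+\log(\asym_\eps(\cH)/\eps)}{\eps^2}\Bigr)\quad\text{examples.}
\]
\end{enumerate}
\end{theorem}

A binary class closed under negation has asymmetry $2$. A finite class with $|\cH|\ge2$ has asymmetry at most $|\cH|$. Now consider the thresholds $h_t(x)=1[x\ge t]$ on $\{1,\dots,N\}$. If $D$ is uniform on $(t-1,0)$ and $(t,1)$, then loss at most $1/4$ requires $p(h_t)\ge1/2$, and so $c(h_t)\ge1/(2C)$. Therefore $\asym_{1/4}\ge(N-1)/2$. At a small constant accuracy, monotone proper learning of thresholds thus takes $\Theta(\log N)$ examples, although the VC dimension is one.

\subsection{Informal Explanation}
\paragraph{The Choice Among Optimal Hypotheses Cannot Drift.}
Suppose that two hypotheses are both optimal for $D$, and that the learner shifts probability from the first to the second as the sample grows from $n$ to $n+1$. Tilt $D$ very slightly in favour of the first. The shift persists and is now harmful. The learner can pay for it only by choosing suboptimal hypotheses less often, and an ERM already chooses those with exponentially small probability. So the predictions of a monotone ERM must converge exponentially fast.

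\paragraph{The Limit Is Too Rough.}
At sample size $n$, the probability of a given prediction is a polynomial in $D$ of degree at most $n$. An exponentially fast limit of such polynomials is smooth. But the central limit theorem identifies this limit, regardless of tie-breaking, and in it an example of mass $u$ produces fluctuations of size $\sqrt u$. These square roots can cancel only in very rigid classes. Finer versions of the same comparison rule out nearly all of the remaining ones.

\paragraph{Proper Learners Must Be Able to Undo Their Choices.}
On uniformly random labels all hypotheses are optimal, so the average prediction of a monotone learner cannot move at all. Any labeling may arise by chance, so whatever the learner outputs on one sample must be offset by its outputs on others. This is reversibility. Conversely, a learner can use reversibility to cancel the harm of a false discovery exactly.

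\subsection{Technical Contributions}
\begin{itemize}
\item[(i)] Section~\ref{sec:frame} turns monotonicity into regularity conditions on the maximizer of a finite Gaussian process. These conditions do not involve the tie-breaking rule.
\item[(ii)] Section~\ref{sec:all} derives the product structure from three obstructions: a square-root singularity, a failure of linearity, and a skewness term that tie-breaking is too weak to cancel. Section~\ref{sec:obl} removes the remaining factors for oblivious ERMs by an exact computation.
\item[(iii)] Section~\ref{sec:proper} builds a monotone proper learner without assuming any symmetry of the class.
\end{itemize}

\subsection{Related Work}
\citet[Chapter~6]{DGL} introduced monotone rules and observed that the binary histogram rule with a fixed partition is one. The multiclass version follows from a lemma of \citet{BDKMMS}, which supplies the ``if'' directions of Theorem~\ref{t:obl}. Our contribution to that theorem is the converse. \citet{VML19} and \citet{LVM19} gave examples of non-monotone ERMs for several losses, and the notion of weak monotonicity comes from their work. \citet{VL21} survey the area.

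\paragraph{Wrappers.}
\citet{VML20} and \citet{Mhammedi} obtain relaxed forms of monotonicity by validating each update. The wrapper of \citet{BDKMMS} is exactly monotone, and it preserves properness when the class is closed under cyclic label shifts. Section~\ref{sec:proper} borrows their idea of giving up a little accuracy at each stage to pay for later mistakes.

\paragraph{Related Notions.}
Lemma~\ref{l:drift} is a quantitative relative of the fact that unbiased tests are similar on the boundary \citep{LR}. The structure in Lemma~\ref{l:coord} is familiar from ideal secret sharing and almost affine codes \citep{BD,SA}. Our asymmetry is a scale-sensitive form of Minkowski's measure of symmetry \citep{Grunbaum}. Its role resembles that of the representation dimension in pure private learning \citep{BNS}.

\section{General Framework}\label{sec:frame}
Let $P_n(D,z)$ be the probability that $A(S)$ is right on $z$ when $S\sim D^n$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density. Variables denoted $G$, with any indices, are independent standard normals.

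\begin{lemma}[No drift]\label{l:drift}
Let $A$ be proper, with $L_{n+1}\le L_n$ on all distributions. Fix a distribution $D$ that has an optimal hypothesis, a point $x$, and $\delta\in(0,1)$. Suppose that for every $y$, on $n$ examples from $(1-\delta)D+\delta 1_{(x,y)}$, the output of $A$ fails to be $D$-optimal with probability at most $\beta$. Then for every $y$,
\[
\bigl|P_{n+1}(D,(x,y))-P_n(D,(x,y))\bigr|\le k\bigl(\beta/\delta+(2n+1)\delta\bigr).
\]
\end{lemma}
\begin{proof}
Let $z=(x,y)$, $D'=(1-\delta)D+\delta1_z$ and $L^*=\min_\cH L_D$. Then
\begin{align*}
L_n(D')&\le(1-\delta)L^*+\beta+\delta\bigl(1-P_n(D',z)\bigr),\\
L_{n+1}(D')&\ge(1-\delta)L^*+\delta\bigl(1-P_{n+1}(D',z)\bigr).
\end{align*}
Hence $P_{n+1}(D',z)-P_n(D',z)\ge-\beta/\delta$. Replacing $D'$ by $D$ changes $P_n$ by at most $n\delta$, so
\[
P_{n+1}(D,z)-P_n(D,z)\ge-\beta/\delta-(2n+1)\delta .
\]
These $k$ differences, one for each $y$, sum to zero. This gives the upper bound.
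\end{proof}

Say that a distribution $N$ is \emph{neutral} for $D$ if all $D$-optimal hypotheses have the same loss under~$N$. The uniform distribution on $\{x\}\times Y$, denoted $N_x$, is always neutral.

\begin{lemma}[Smoothness]\label{l:smooth}
Let $A$ be a weakly monotone ERM. Let $D$ and $N$ be finitely supported, with $N$ neutral for $D$, and let $z$ be an example. Put
\[
D_u=(1-u)D+uN,\qquad f_n(u)=P_n(D_u,z).
\]
On some interval $[0,u_0]$ with $u_0>0$, the $D_u$-optimal hypotheses are the $D$-optimal ones, and $f_n$ and $f_n'$ converge uniformly at an exponential rate. Consequently $f=\lim f_n$ is continuously differentiable there, and $f'(0)$ is an affine function of $N$.
\end{lemma}
\begin{proof}
Only finitely many points are involved, and $\cH$ has finitely many restrictions to them. Choose $\gamma\in(0,1]$ such that every hypothesis that is not $D$-optimal has excess loss at least $\gamma$. For $u\le u_0=\gamma/4$ the optimal set is unchanged, and the other hypotheses have excess loss at least $\gamma/2$. After a further perturbation of weight $\delta\le\gamma/8$, each of them is still worse than each $D$-optimal hypothesis by at least $\gamma/4$.

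By Hoeffding's inequality, Lemma~\ref{l:drift} applies to $D_u$ with $\beta=O(e^{-cn})$, for some $c>0$ and uniformly in $u$. Taking $\delta=e^{-cn/2}$ for large $n$ shows that $\sup_{[0,u_0]}|f_{n+1}-f_n|$ is exponentially small. Markov's polynomial inequality says that $\sup|q'|\le(2m^2/u_0)\sup|q|$ on $[0,u_0]$ for every polynomial $q$ of degree at most $m$. So $\sup|f_{n+1}'-f_n'|$ is exponentially small too.

Finally, let $f_{n,i}$ be the probability that $A$ is right on $z$ when its $i$-th example comes from $N$ and the others come from $D$. Then
\begin{equation}\label{e:der}
f_n'(0)=\sum_{i=1}^n\bigl(f_{n,i}-f_n(0)\bigr).
\end{equation}
This is affine in $N$, and so is its limit.
\end{proof}

\begin{lemma}[Gaussian limit]\label{l:gauss}
Let $A$ be any ERM, let $D$ be finitely supported, and let $D(z)>0$. Give each $D$-optimal hypothesis $h$ the score
\[
\sum_{z':\ h\text{ is right on }z'}\sqrt{D(z')}\,G_{z'}.
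\]
Then $P_n(D,z)$ converges to the probability that the hypotheses of highest score are right on $z$.
\end{lemma}
\begin{proof}
Identify hypotheses that are right on the same examples of the support. With probability tending to one, all empirical minimizers are optimal. For two optimal hypotheses, the difference of their indicators of being right has mean zero. The covariance of two such differences $\Delta,\Delta'$ is therefore $\sum_{z'}D(z')\Delta(z')\Delta'(z')$, which is also the covariance of the corresponding score differences. Distinct hypotheses have equal scores with probability zero, so the claim follows from the multivariate central limit theorem.
\end{proof}

We will twice use a sample whose size is Poisson with mean $t$, so that the counts of distinct examples are independent. If a sequence converges exponentially fast in $n$, then its Poisson average converges exponentially fast in $t$.

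\section{Arbitrary Tie-Breaking}\label{sec:all}
Throughout this section, $\cH$ has a weakly monotone ERM. For a finite set $T$ of examples, $\cH_T$ is the set of hypotheses that are right on all of $T$.

\subsection{Pairs of Points}
\begin{proposition}\label{p:pairs}
Let $x\ne x'$, and let $a\ne a'$ be labels that members of $\cH_T$ take at $x$. Put
\[
\Gamma=\{h(x'):h\in\cH_T,\ h(x)=a\},\qquad \Gamma'=\{h(x'):h\in\cH_T,\ h(x)=a'\}.
\]
Then $\Gamma=\Gamma'$, or both sets are singletons.
\end{proposition}
\begin{proof}
Suppose that $\Gamma\ne\Gamma'$. Then neither $x$ nor $x'$ occurs in $T$. Let $D$ be uniform on $T\cup\{(x,a),(x,a')\}$. The optimal hypotheses are the $h\in\cH_T$ with $h(x)\in\{a,a'\}$. Write $G_b$ for the normal variable of the example $(x',b)$, and put $M=\max_{b\in\Gamma}G_b$ and $M'=\max_{b\in\Gamma'}G_b$. In both cases below we apply Lemma~\ref{l:gauss} to $D_u$ for small $u>0$ and integrate out the two normal variables at $x$. This produces a deterministic factor $r=\Theta(\sqrt u)$.

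First suppose that some $b$ lies in $\Gamma\cap\Gamma'$. Take $N=N_{x'}$ and $z=(x',b)$. Then
\[
f(u)=\E\Bigl[1[G_b=M]\,\Phi\bigl(r(M-M')\bigr)+1[G_b=M']\,\Phi\bigl(r(M'-M)\bigr)\Bigr].
\]
The derivative of this expression with respect to $r$, at $r=0$, is
\[
\phi(0)\,\E\bigl[1[G_b=M](M-M')+1[G_b=M'](M'-M)\bigr].
\]
Both terms are nonpositive, because $G_b\le\min(M,M')$. Since $\Gamma\ne\Gamma'$, one of them is negative with positive probability. Thus $|f(u)-f(0+)|=\Theta(\sqrt u)$, contrary to Lemma~\ref{l:smooth}.

So $\Gamma$ and $\Gamma'$ are disjoint. Suppose that one of them, say $\Gamma$, has at least two elements. Let $N$ be uniform on $\{(x',b):b\in\Gamma\}\cup\{(x,a')\}$. Every optimal hypothesis is right on exactly one of these examples, so $N$ is neutral. For $z=(x,a)$ we get $f(u)=\E\Phi(rM)$. Since $\E M>0$, again $|f(u)-f(0+)|=\Theta(\sqrt u)$, a contradiction.
\end{proof}

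\subsection{Coordinates}
From now on $\cH$ is also learnable. Let $Y_x=\{h(x):h\in\cH\}$. Call a finite set $I\subseteq X$ \emph{free} if $|Y_i|\ge2$ for all $i\in I$ and the restriction of $\cH$ to $I$ is all of $\prod_{i\in I}Y_i$. The size of a free set is at most the Natarajan dimension. Fix a maximal free set $I$.

\begin{lemma}\label{l:coord}
For every $x\in X$ there is a set $\dep(x)\subseteq I$ such that $h(x)$ is a function of $(h(i))_{i\in\dep(x)}$. For every $i\in\dep(x)$, and for any values of the other coordinates, this function is a bijection from $Y_i$ to $Y_x$. In particular, $\cH$ is finite.
\end{lemma}
\begin{proof}
For $x\in I$ take $\dep(x)=\{x\}$. Let $x\notin I$. For $w\in\prod_{i\in I}Y_i$, let $\Gamma(w)$ be the set of labels at $x$ that are compatible with $w$. If $w$ and $w'$ differ in one coordinate, Proposition~\ref{p:pairs} says that $\Gamma(w)=\Gamma(w')$ or both are singletons. So if some $\Gamma(w)$ had two elements, all of them would be equal and $I\cup\{x\}$ would be free. Hence $\Gamma(w)=\{F(w)\}$ for a function $F$.

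A \emph{$j$-line} is obtained by fixing all coordinates except $j$. Consider two $j$-lines that differ only in coordinate $i$. Apply Proposition~\ref{p:pairs} to the points $i$ and $x$, with $T$ fixing $I\setminus\{i,j\}$. It shows that the images of the two lines under $F$ are equal or are both singletons. Therefore either $F$ is constant on every $j$-line, or all $j$-lines have the same image of size at least two. In the second case this image is $Y_x$, and we put $j$ in $\dep(x)$.

For $j\in\dep(x)$, apply the proposition to the points $x$ and $j$, in this order, with $T$ fixing $I\setminus\{j\}$. Distinct labels at $x$ have distinct preimages on the line, so these preimages are singletons.
\end{proof}

\paragraph{Triangles.}
We will use the following construction twice. Let $x_1,x_2$ be distinct elements of $\dep(x_3)$. Let $T$ fix some coordinates in $I\setminus\{x_1,x_2\}$, including all those in $\dep(x_3)$. Choose examples $z_i=(x_i,y_i)$ with $y_i\in Y_{x_i}$, for $i=1,2,3$, such that no member of $\cH_T$ is right on all three. The \emph{triangle distribution} gives equal mass to $z_1,z_2,z_3$ and twice that mass to each example of $T$.

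Its optimal hypotheses fall into three groups. Group $i$ consists of the members of $\cH_T$ that are wrong on $z_i$ and right on the other two. By Lemma~\ref{l:coord}, each group is nonempty, and all its members have the same labels at $x_1,x_2,x_3$. Groups $2$ and $3$ have the label $y_1$ at $x_1$, and group $1$ has another label $y_1'$.

\subsection{The Sets $\dep(x)$ Are Nested}
\begin{lemma}\label{l:nested}
If $\dep(x)$ and $\dep(x')$ intersect, then one contains the other.
\end{lemma}
\begin{proof}
Otherwise put $x_3=x$ and $x_5=x'$, and choose
\[
x_1\in\dep(x)\cap\dep(x'),\qquad x_2\in\dep(x)\setminus\dep(x'),\qquad x_4\in\dep(x')\setminus\dep(x).
\]
Let $T$ fix $I\setminus\{x_1,x_2,x_4\}$, let $D$ be the triangle distribution, and let $z=z_1$. In each group the label at $x_4$ ranges over all of $Y_{x_4}$, and it determines the label at $x_5$ through a bijection onto $Y_{x_5}$. This bijection is some $\mu$ in group $1$ and some $\mu'$ in groups $2$ and $3$. Since $x_1\in\dep(x_5)$, we have $\mu(b)\ne\mu'(b)$ for all $b$.

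If $N=N_{x_4}$ or $N=N_{x_5}$, the new examples add the same amount to the best score of each group. Then $f\equiv2/3$ and $f'(0)=0$. By Lemma~\ref{l:smooth}, $f'(0)=0$ also for $N=\frac12(N_{x_4}+N_{x_5})$.

For this last $N$, however, Lemma~\ref{l:gauss} gives $1-f(u)=\E\psi(rW)$ with $r=\Theta(\sqrt u)$, where
\[
\psi(t)=\Pr\bigl[G_1+t>\max(G_2,G_3)\bigr],\qquad
W=\max_{b\in Y_{x_4}}\bigl(G'_b+G''_{\mu(b)}\bigr)-\max_{b\in Y_{x_4}}\bigl(G'_b+G''_{\mu'(b)}\bigr).
\]
The two maxima have the same distribution and differ almost surely. So $\E W=0$ and $\E W^2>0$. Since $\max(G_2,G_3)$ has density $2\phi\Phi$,
\[
\psi''(0)=\int 2t\,\phi(t)^2\,\Phi(t)\,dt=\int2t\,\phi(t)^2\bigl(\Phi(t)-\tfrac12\bigr)dt>0 .
\]
Taylor's theorem now gives $1-f(u)=\frac13+\frac12r^2\psi''(0)\E W^2+O(r^3)$. Hence $f'(0)\ne0$, a contradiction.
\end{proof}

\subsection{The Sets $\dep(x)$ Are Small}
We use the Edgeworth expansion for lattice variables \citep[Section~XVI.4]{Feller}. Let $S$ be a sum of $\lambda$ i.i.d.\ integer variables with span one, variance $\sigma^2$ and finite third central moment $\mu_3$. Let $U$ be independent of $S$ and uniform on $[-\frac12,\frac12]$. Then, uniformly in $t$, as $\lambda\to\infty$,
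\begin{equation}\label{e:edge}
\Pr\Bigl[\frac{S+U-\E S}{\sigma\sqrt\lambda}\le t\Bigr]=\Phi(t)+\frac{\mu_3(1-t^2)\phi(t)}{6\sigma^3\sqrt\lambda}+o(\lambda^{-1/2}).
\end{equation}

\begin{lemma}\label{l:small}
There is an absolute constant $m_0$ such that $|\dep(x)|\le m_0$ for all $x$.
\end{lemma}
\begin{proof}
Let $\dep(x)=\{x_1,\dots,x_{m-1}\}$ with $m\ge3$, and put $x_m=x$. Choose examples $z_i=(x_i,y_i)$ with $y_i\in Y_{x_i}$ such that no hypothesis is right on all $m$ of them. Let group $i$ consist of the hypotheses that are wrong on $z_i$ only. By Lemma~\ref{l:coord}, each group is nonempty, and group $1$ has a single label $y_1'$ at $x_1$. Put $z_0=(x_1,y_1')$.

Let $D$ be the average of the uniform distributions on $\{z_1,\dots,z_m\}$ and on $\{z_0,z_1\}$. The $m$ groups form the optimal set of the first distribution, and they are also optimal for the second. So they form the optimal set of $D$.

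Draw a sample of Poisson size with mean $2m\lambda$, where $\lambda$ is an integer. Let $K_i$ be the count of $z_i$. Put $S_1=K_1-K_0$ and $S_i=K_i$ for $i\ge2$, so that group $i$ makes $S_i+K_0$ mistakes. The $S_i$ are independent, and each has mean $\lambda$ and third central moment $\lambda$. The variance of $S_i$ is $\lambda$ for $i\ge2$, and that of $S_1$ is $\sigma^2\lambda$ with $\sigma^2=m+1$.

Let $M=\min(G_2,\dots,G_m)$, $s=\Pr[\sigma G_1<M]$ and $\eta=\lambda^{-1/2}$. By Lemma~\ref{l:smooth} at $u=0$ and Lemma~\ref{l:gauss}, the probability that the ERM is wrong on $z_1$ converges to $s$ exponentially fast. Suboptimal hypotheses are empirical minimizers with exponentially small probability. Therefore, however ties are broken,
\begin{equation}\label{e:upper}
\Pr\Bigl[S_1<\min_{i\ge2}S_i\Bigr]\le s+o(\eta).
\end{equation}

We now bound this probability from below. Put $Z_i=\eta(S_i+U_i-\lambda)$, with independent $U_i$ uniform on $[-\frac12,\frac12]$. If $Z_1+\eta<Z_i$, then $S_1<S_i$. By \eqref{e:edge}, for large $\lambda$ and uniformly in $t$,
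\begin{align*}
\Pr[Z_1\le t]&\ge\Phi(t/\sigma)-\eta\sigma^{-3},\\
\Pr[Z_i>t+\eta]&=1-\Phi(t)+\eta\,\phi(t)\,\frac{t^2-7}{6}+o(\eta)\qquad(i\ge2).
\end{align*}
The first line lets us replace $Z_1$ by $\sigma G_1$ at a cost of $\eta\sigma^{-3}$. Raise the second line to the power $m-1$ and integrate it against the density $\phi(t/\sigma)/\sigma$. Since $M$ has density $(m-1)(1-\Phi)^{m-2}\phi$, we obtain
\[
\Pr\Bigl[S_1<\min_{i\ge2}S_i\Bigr]\ge s+\frac\eta\sigma\Bigl(\frac16\E\bigl[(M^2-7)\,\phi(M/\sigma)\bigr]-\frac1{\sigma^2}\Bigr)+o(\eta).
\]
The expression in the large parentheses depends only on $m$. As $m\to\infty$, we have $M^2\to\infty$ and $M/\sigma\to0$ in probability, and the integrand is bounded below. So this expression tends to infinity. By \eqref{e:upper} it cannot be positive, and hence $m$ is bounded.
\end{proof}

\begin{remark}\label{r:binary}\normalfont
For $k=2$, Lemma~\ref{l:coord} says that $h(x)$ is a constant plus $\sum_{i\in\dep(x)}h(i)$, modulo $2$. Suppose that $\dep(x)\subsetneq\dep(x')$ and $|\dep(x)|\ge2$. Replacing some $i\in\dep(x)$ by $x$ gives another maximal free set. With respect to it, $i$ depends on $\{x\}\cup(\dep(x)\setminus\{i\})$ and $x'$ depends on $\{x\}\cup(\dep(x')\setminus\dep(x))$. This contradicts Lemma~\ref{l:nested}. So distinct sets $\dep(x)$ of size at least two are disjoint. Thus $\cH$ is a product of a histogram class and of classes in which at most $m_0+1$ cells are subject to a single parity check.
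\end{remark}

\section{Oblivious Tie-Breaking}\label{sec:obl}
\begin{proposition}\label{p:obl}
If a learnable class has a weakly monotone oblivious ERM, then $|\dep(x)|\le1$ for all $x$.
\end{proposition}
\begin{proof}
Otherwise take a triangle distribution $D$ in which $T$ fixes all of $I\setminus\{x_1,x_2\}$. Each group is then a single hypothesis $h_i$. Let $z=z_1$, and let $N$ be uniform on $(x_1,y_1)$ and $(x_1,y_1')$. This $N$ is neutral.

Draw from $D$ a sample of Poisson size with mean $t$. The counts $K=(K_1,K_2,K_3)$ of $z_1,z_2,z_3$ are independent Poisson variables with a common mean $\lambda$ proportional to $t$, and $h_i$ makes $K_i$ mistakes. Outside an event of exponentially small probability, all empirical minimizers are among $h_1,h_2,h_3$, even if one more example is added.

For $v\in\mathbb Z^3$, let $\rho(v)$ be the probability that the ERM picks $h_1$ when the set of minimizers is $\{h_i:v_i=\min v\}$. Let $w_2,w_3,w_{23}$ be its values when $h_1$ ties with $h_2$, with $h_3$, and with both. Define
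\begin{align*}
p_1&=\Pr[K_1<\min(K_2,K_3)],&p_2&=\Pr[K_1=K_2<K_3],&q&=\Pr[K_1+1=K_2<K_3],\\
\tau_0&=\Pr[K_1=K_2=K_3],&\tau_1&=\Pr[K_1-1=K_2=K_3],&\tau_2&=\Pr[K_1+1=K_2=K_3].
\end{align*}
By symmetry, $3p_1+3p_2+\tau_0=1$. By the local limit theorem, $p_2=\Theta(\lambda^{-1/2})$ and each $\tau_i=\Theta(1/\lambda)$.

\medskip\noindent\emph{Step 1: ties are fair.}
We have
\[
\E\rho(K)=\tfrac13+(w_2+w_3-1)p_2+(w_{23}-\tfrac13)\tau_0 .
\]
This converges exponentially fast by Lemma~\ref{l:smooth}. Hence $w_2+w_3=1$ and $w_{23}=1/3$.

\medskip\noindent\emph{Step 2: one neutral example.}
An example from $N$ changes the mistake count of $h_1$, relative to $h_2$ and $h_3$, by $+1$ or $-1$ with equal probability. Let $e=(1,0,0)$. Separating strict wins, two-way ties and three-way ties gives
\begin{align*}
\E\rho(K-e)&=(p_1+2p_2+\tau_0)+(q+\tau_2)+\tau_1/3,\\
\E\rho(K+e)&=(p_1-2q-\tau_2)+q+\tau_2/3 .
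\end{align*}
The average of these is $\frac13+\frac16(\tau_0+\tau_1+\tau_2)$.

An oblivious ERM ignores the order of the sample, so \eqref{e:der} reads $f_n'(0)=n(f_{n,1}-f_n(0))$. Also $f_n(0)\to2/3$ exponentially fast. Thus, up to exponentially small errors,
\[
\sum_n\frac{e^{-t}t^n}{n!}f_n'(0)=t\sum_n\frac{e^{-t}t^n}{n!}\bigl(f_{n+1,1}-f_{n+1}(0)\bigr)=-\frac t6(\tau_0+\tau_1+\tau_2).
\]
By Lemma~\ref{l:smooth}, the function $R(\lambda)=\lambda(\tau_0+\tau_1+\tau_2)$ converges exponentially fast as $\lambda\to\infty$.

\medskip\noindent\emph{Step 3: this is impossible.}
We have
\[
\tau_0=e^{-3\lambda}\sum_{j\ge0}\frac{\lambda^{3j}}{j!^3},\qquad
\tau_1=e^{-3\lambda}\sum_{j\ge0}\frac{\lambda^{3j+1}}{j!^2(j+1)!},\qquad
\tau_2=e^{-3\lambda}\sum_{j\ge0}\frac{\lambda^{3j+2}}{j!(j+1)!^2}.
\]
Differentiating term by term,
\[
\tau_0'=3(\tau_2-\tau_0),\qquad(\lambda\tau_2)'=3\lambda(\tau_1-\tau_2),\qquad(\lambda^2\tau_1)'=3\lambda^2(\tau_0-\tau_1).
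\]
It follows that $R'=\tau_0-\tau_1$, and so $(\lambda^2\tau_1)'=3\lambda^2R'$. Since $R-R(\infty)$ is exponentially small, integration by parts shows that $\lambda^2\tau_1$ is bounded. This contradicts $\tau_1=\Theta(1/\lambda)$.
\end{proof}

\section{Proper Learners}\label{sec:proper}
The equivalence in Theorem~\ref{t:proper} follows from its two numbered items, which we now prove.

\subsection{The Lower Bound}
Let $A$ be monotone and proper, and let $c$ be its output distribution on the empty sample. Given $D$, let $D^\circ$ have the same marginal on $X$ and independent uniform labels. Every hypothesis is $D^\circ$-optimal. Lemma~\ref{l:drift}, with $\beta=0$ and $\delta\to0$, shows that $P_n(D^\circ,z)$ does not depend on $n$. So the output distribution of $A$ on $n$ examples from $D^\circ$ is equivalent to $c$.

Since $(D^\circ)^n\ge k^{-n}D^n$, this distribution equals $k^{-n}p+(1-k^{-n})\bar p$, where $p$ is the output distribution on $n$ examples from $D$ and $\bar p$ is a mixture. Thus $p$ is $k^n$-reversible at $c$. If $p$ has excess loss at most $\eps$ for every $D$, then $\asym_\eps(\cH)\le k^n$. This proves Item~1.

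\subsection{The Upper Bound}
Put $\eps_j=4^{-j}$. For $j\ge1$, let $c_j$ witness $\asym_{\eps_j}(\cH)$, and set
\[
c=\sum_{j\ge1}2^{-j}c_j,\qquad C_j=2^j\asym_{\eps_j}(\cH).
\]
Every distribution then has an $\eps_j$-optimal mixture that is $C_j$-reversible at $c$. Fix $D$. The \emph{gain} of a mixture $p$ is $L_D(c)-L_D(p)$. It is at most $g=L_D(c)-\inf_\cH L_D$, and $g\ge0$.

Choose $n_j=O((d+\log(C_j/\eps_j))/\eps_j^2)$ with two properties. First, $\exp(-n_j\eps_j^2/2)\le\eps_j/C_j$. Second, with probability at least $1-\eps_j$, all empirical losses on $n_j$ examples are within $\eps_j/2$ of the true losses. The second property is the standard uniform convergence bound \citep{SSBD}. Every step below uses fresh examples.

\begin{lemma}\label{l:safe}
There is a proper rule $B_j$ that uses $2n_j$ examples and has expected gain at least $\max(0,g-5\eps_j)$ for every $D$.
\end{lemma}
\begin{proof}
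Use $n_j$ examples to choose a $C_j$-reversible $p$ that is $\eps_j$-optimal for their empirical distribution. Its gain $\Delta$ is at least $g-2\eps_j$ with probability at least $1-\eps_j$. The gain of $\bar p$ is $-\Delta/(C_j-1)$.

On each of $n_j$ further examples, subtract the error probability of $p$ from that of $c$, and round the result randomly to $\pm1$, preserving its mean. Given $p$, these are i.i.d.\ signs with mean $\Delta$. Let $w(\Delta)$ be the probability that their average exceeds $\eps_j$. This is a known nondecreasing function. By Hoeffding's inequality, both $w(0)$ and $1-w(2\eps_j)$ are at most $\eps_j/C_j$.

If the average exceeds $\eps_j$, draw the output from $p$. Otherwise draw it from $\bar p$ with probability $(C_j-1)w(0)/(1-w(0))\le1$, and from $c$ with the remaining probability. Given $p$, the expected gain is
\[
\Delta\Bigl(w(\Delta)-\bigl(1-w(\Delta)\bigr)\frac{w(0)}{1-w(0)}\Bigr)=\Delta\cdot\frac{w(\Delta)-w(0)}{1-w(0)} .
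\]
This is nonnegative for every $\Delta$, and it is at least $\Delta-\eps_j$ when $\Delta\ge2\eps_j$. So it is always at least $\max(0,\Delta-2\eps_j)$. Averaging over $p$ proves the claim.
\end{proof}

Let $M_0$ draw its output from $c$. For $j\ge1$, the rule $M_j$ uses $n_j$ examples to compute the empirical version $\hat g$ of $g$, and then acts as follows.
\begin{itemize}
\item If $\hat g<20\eps_j$, it runs $M_{j-1}$.
\item If $\hat g\ge20\eps_j$, it draws from $c$ with probability $6\eps_j/\hat g$, and otherwise runs $B_j$.
\end{itemize}
Let $V_j$ be the expected gain of $M_j$. By induction, the expected gain given $\hat g$ always lies in $[0,g]$.

\begin{lemma}\label{l:chain}
For $j\ge1$ we have $V_j\ge(1-\eps_j)V_{j-1}$ and $V_j\ge g-21\eps_j$.
\end{lemma}
\begin{proof}
Call $\hat g$ accurate if $|\hat g-g|\le\eps_j$. This has probability at least $1-\eps_j$. If $\hat g$ is accurate and the second branch is taken, then $g\ge19\eps_j$, and the conditional expected gain $V$ satisfies
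\begin{equation}\label{e:branch}
g-11\eps_j\le\Bigl(1-\frac{6\eps_j}{\hat g}\Bigr)(g-5\eps_j)\le V\le\Bigl(1-\frac{6\eps_j}{\hat g}\Bigr)g\le g-5\eps_j .
\end{equation}
The upper bound gives $g-V_j\ge(1-\eps_j)\min(g-V_{j-1},5\eps_j)$. Since $V_0=0$ and $\prod_{j\ge1}(1-\eps_j)\ge2/3$, it follows that $g-V_j\ge\frac23\min(g,5\eps_j)$ for all $j\ge0$.

In particular, if $g\ge19\eps_j$, then $g-V_{j-1}\ge\frac23\cdot19\eps_j>11\eps_j$. By \eqref{e:branch}, whenever $\hat g$ is accurate the branch taken therefore has expected gain at least $V_{j-1}$. This proves the first claim.

The second claim is trivial if $g<21\eps_j$. Otherwise an accurate $\hat g$ leads to the second branch, and $V_j\ge(1-\eps_j)(g-11\eps_j)\ge g-12\eps_j$.
\end{proof}

The final rule takes the largest $j\ge0$ for which it has $3\sum_{i=1}^jn_i$ examples. It runs $M_j$ with probability $\alpha_j=\prod_{i>j}(1-\eps_i)$, and otherwise draws from $c$. It is monotone because
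\[
\alpha_jV_j\ge\alpha_j(1-\eps_j)V_{j-1}=\alpha_{j-1}V_{j-1}.
\]
Since $\alpha_j\ge1-\eps_j$, its expected excess loss $g-\alpha_jV_j$ is at most $22\eps_j$. Given $\eps\le1/4$, take the $j$ with $\eps\le\eps_j<4\eps$. Then $\asym_{\eps_i}\le\asym_\eps$ for all $i\le j$, and summing the $n_i$ gives the bound in Item~2. This completes the proof of Theorem~\ref{t:proper}.

\section{Wrapping Up}
\begin{proof}[Proof of Theorem~\ref{t:all} and Corollary~\ref{c:none}]
By Lemma~\ref{l:nested}, the maximal nonempty sets $\dep(x)$ partition $I$. Group the points of $X$ according to the maximal set that contains their own, and put the points with $\dep(x)=\emptyset$ in a separate part. Since $I$ is free, $\cH$ is the product of its restrictions to these parts. By Lemma~\ref{l:small}, each restriction has at most $k^{m_0}$ hypotheses.

A monotone ERM for a product gives one for each factor, by restricting attention to samples from that part. Conversely, run a monotone ERM for each factor on the examples in its part. This is an ERM for the product. The number of examples in a part is binomial, hence stochastically increasing in $n$. So the expected loss on each part is nonincreasing.

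Duplicating points does not affect the existence of a monotone ERM. Up to duplication, there are only finitely many classes with $k$ labels and at most $k^{m_0}$ hypotheses. The list consists of those that have a monotone ERM.

The first claim of the corollary follows from Lemma~\ref{l:coord}, and the second from Proposition~\ref{p:pairs} with $T=\emptyset$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:obl}]
We use the monotonicity lemma of \citet[Section~4]{BDKMMS} in the following form. Draw $n$ symbols i.i.d.\ from a distribution $p$ on a finite set, and let $i$ be a uniformly random most frequent symbol. Then $\E p_i$ is nondecreasing in $n\ge0$.

\emph{Item 1.} If there is a weakly monotone oblivious ERM, Proposition~\ref{p:obl} gives $|\dep(x)|\le1$ for all $x$. Grouping the points by $\dep(x)$ shows that $\cH$ is a histogram class.

Conversely, over a histogram class the uniform ERM acts separately on each cell. On any example in a cell, at most one restriction to that cell is right. Regard this restriction as the symbol of the example, and discard the examples that have none. The number of remaining examples is binomial, so the quoted lemma gives monotonicity.

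\emph{Item 2.} Let $A$ be a weakly monotone deterministic ERM, and let $D$ be concentrated on one example. Fix a point $x'$, and let $\Gamma$ be the set of labels that $D$-optimal hypotheses take at $x'$. Apply Lemma~\ref{l:smooth} with $N=N_{x'}$ and $z=(x',b)$, where $b\in\Gamma$. Lemma~\ref{l:gauss} gives $f(u)=1/|\Gamma|$ for small $u>0$. On the other hand $f_n(0)\in\{0,1\}$, because both the sample and the rule are deterministic. Continuity of $f$ forces $|\Gamma|=1$. As $x'$ was arbitrary, the $D$-optimal hypothesis is unique. If $|\cH|\ge2$, this means that exactly one hypothesis is right on the example.

Conversely, suppose that exactly one hypothesis is right on each example. Among the empirical minimizers, choose the one that is right earliest in the sample. Given the counts, the order of the sample is uniformly random, so for $n\ge1$ this is a uniformly random minimizer. The quoted lemma gives monotonicity from $n_0=1$ on. The case $|\cH|=1$ is trivial.
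\end{proof}

\section{Open Questions and Future Research}
\paragraph{The Exceptional Factors.}
Does the list in Theorem~\ref{t:all} contain anything besides histogram classes? The smallest binary candidate is $\{000,011,101,110\}$. If it has a monotone ERM, that ERM must break some ties with a transcendental probability.

To see this, let $D$ be uniform on the three examples with label $1$, and take $N=N_{x_1}$ and $z=(x_1,1)$. The only suboptimal hypothesis is $000$, and it can be an empirical minimizer only if it is right on at least half of the sample. So Lemma~\ref{l:drift} applies to $D_u$ with $\delta=u^2$ and $\beta=O(u^{n/2})$. For each $n\ge8$ it gives $f_{n+1}-f_n=O(u^2)$ as $u\to0$. Hence $f_8'(0)=f'(0)$. By Lemma~\ref{l:gauss} and the formula for normal orthant probabilities,
\[
1-f(u)=\frac14+\frac1{2\pi}\arcsin\frac{1+2u}{2+u},\qquad\text{so}\qquad f_8'(0)=-\frac{\sqrt3}{4\pi}.
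\]
By \eqref{e:der}, this number is a rational linear combination of the output probabilities of the ERM.

\paragraph{Restricted Distributions.}
Our impossibility results use distributions that are not realizable by the class. Which classes have an ERM that is monotone on all realizable distributions?

\paragraph{Other Losses.}
The argument of Lemma~\ref{l:drift} uses the fact that the zero/one losses of any prediction have the same sum over the labels. Without this property there are other monotone ERMs, such as the sample mean under the square loss. We do not know of a classification that covers both kinds.

\end{document}
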